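# THE EQUAL FLOW PROBLEM TAKES NEARLY $K\log U$ ROUNDS OF BLACK-BOX NETWORK SOLVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ali, Kennington, and Shetty solve a network problem with $K$ pairs of equal flow arcs through two sequences of pure network problems. This paper asks how short such sequences can be. We consider all randomized methods that see the unpaired arcs only through a minimum cost flow solver. A method may attach any pure network to the ends of the paired arcs, and it may solve $Q$ such problems in each round.

Suppose the data are integers and the paired arcs have capacity at most $U$. If $Q$ and $\log U$ are polynomial in $K$, finding the optimal flows on the paired arcs requires $\Omega(K\log(KU)/\log^2K)$ rounds in the worst case. Even with unit paired capacities, $O(K)$ arcs, and costs in $\{0,1\}$, it takes $\Omega(K/\log K)$ rounds to find feasible flows on the paired arcs or to estimate the optimal value within 10%.

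Conversely, we give a deterministic method that is exact after $O(K\log(KU))$ rounds of at most $4K$ solves, whatever the costs and the size of the network. Computation between rounds is not counted.

## KEY WORDS

Equal Flow Problem, Networks With Side Constraints, Decomposition, Oracle Complexity

## I. INTRODUCTION

The method of Ali, Kennington, and Shetty [2] alternates between two kinds of pure network problem. A relaxation puts prices on the paired arcs, and a restriction fixes their flows. Subgradient steps choose the next prices and flows, and the reported runs stop at a tolerance of 10%.

One might try to improve this scheme with better steps, with subproblems that mix prices and bounds, or by solving many subproblems at once. We determine, up to logarithmic factors, the worst-case number of rounds that all of these changes together can achieve.

### 1.1 Problem Description

The equal flow problem, P1, is

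$$\min\{cx:\ Ax=b,\ \ x_k=x_{K+k}\ (k=1,\dots,K),\ \ 0\le x\le u\},$$

where $A$ is a node-arc incidence matrix. We assume that the data are integers, that P1 is feasible, and that $u_j\le U$ for $j\le 2K$. Positive requirements are supplies. Under node potentials $\pi$, arc $(i,j)$ has reduced cost $c_{ij}-\pi_i+\pi_j$.

The ends of the paired arcs form the set $T$ of *terminals*, so $|T|\le4K$. Deleting the paired arcs leaves the *core*. For an *injection* $z\in\mathbb R^T$, let $F(z)$ be the minimum cost of a flow in the core with requirements $b+z$, or $+\infty$ if there is none. The function $F$ is convex, and $\partial F(z)$ consists of the restrictions to $T$ of the optimal potentials.

An *allocation* is a vector $y$ of common flows for the pairs. It lies in the box $S=\prod_k[0,\min(u_k,u_{K+k})]$. If $By$ denotes the injection it creates, P1 asks for the minimum over $S$ of

$$g(y)=\sum_k(c_k+c_{K+k})y_k+F(By).\tag{1}$$

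A *method* is given the paired arcs and a bound on the encoding length of the instance. It learns about the core only through *solves*. For each solve it chooses an *attachment*, which is a finite network that meets the core exactly in $T$. The attachment may have arbitrary real costs, requirements, and bounds. Upper bounds may be infinite, provided that no directed cycle of uncapacitated arcs has negative cost.

The solver treats the union of core and attachment as a pure network problem. Its *reply* is either "infeasible" or the following:

1. the optimal value;
2. the lexicographically smallest optimal vector of flows on the attachment arcs;
3. the set of all optimal potentials, restricted to the attachment nodes.

Some tie-breaking rule is needed in item 2, since a solver could otherwise encode the core in its choice of optimum. A guarantee that holds for every correct solver must hold for this one.

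A *round* consists of at most $Q$ solves, chosen using the replies from earlier rounds. Randomization, memory, and computation are unrestricted. The algorithm of [2] is a method with $Q=1$: its steps use only optimal values, flows on paired arcs, and potentials at their ends.

Let $R(K,U,Q)$ be the least number of rounds in which some method returns an optimal allocation with probability at least $2/3$ on every instance.

### 1.2 Survey of Related Literature

Itai [9] showed that flows with equality constraints between arcs are polynomially equivalent to linear programming. This does not bound the number of network solves. For a single class of equal arcs, Ahuja, Orlin, Sechi, and Zuddas [1] showed that logarithmically many solves suffice.

For $K$ pairs, a basis determinant of P1 is a sum of at most $2^K$ totally unimodular minors. When the optimal allocation is unique, Jiang's method for rational minimizers [10] therefore needs $O(K^2+K\log U)$ sequential solves. Maggiar and Candogan [12] give algorithms for the wider class of M-convex functions with linear constraints.

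The classical lower bound of Nemirovski and Yudin [15] concerns sequential first-order queries to a general convex function. Klein and Young [11] proved lower bounds for Dantzig-Wolfe methods with a pricing oracle, reaching about the square root of the number of coupling constraints. For parallel first-order queries in dimension $d$, Nemirovski [14] and Bubeck et al. [3] obtained about $d^{1/3}$ and $d^{1/2}$ rounds. These results do not cover our model, in which the hidden function must come from a network and each query is itself a joint optimization over prices and flows.

The closest arguments concern parallel submodular minimization on $n$ elements with an evaluation oracle. Chakrabarty, Chen, and Khanna [4] hide a random partition by concentration and obtain about $n^{1/3}$ rounds with small function values. Chakrabarty, Graur, Jiang, and Sidford [5] use layers of logarithmic size and obtain $\Omega(n/\log n)$ rounds with exponentially large values. We borrow both devices, together with the scheme from [14] of revealing one layer per round.

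### 1.3 Objective of the Investigation

Our objective is to prove

$$\Omega\!\left(\frac{K\log(KU)}{\ell^{2}}\right)\le R(K,U,Q)\le O\bigl(K\log(KU)\bigr),\qquad \ell=\log_2(KQ\log_2U),\tag{2}$$

for $U\ge2$, $Q\ge4K$, and $K$ at least a sufficiently large constant multiple of $\ell$. The lower bound holds for every $Q\ge1$.

Both lower bound constructions exploit the same difference between P1 and a pure network. Equal flow pairs can multiply a change in flow, whereas a pure network cannot, whatever is attached to it. We hide a sequence of secrets so that the disturbance caused by each must be multiplied before it exposes the next.

The upper bound removes the $K^2$ term of the previous subsection from the number of rounds. It rests on the fact that $|T|$ restrictions and one relaxation determine $F$ exactly on a neighborhood whose radius depends only on $|T|$.

## II. THE REPLIES OF A NETWORK SOLVER

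We call the injection produced by the flow in a reply the *selected injection*. The first result gives a condition under which two cores cannot be told apart.

**Proposition 1.** Let cores $G'$ and $G$ have value functions $F'\le F$, and fix an attachment. Suppose that it is infeasible with $G'$, or that $F=F'$ on a neighborhood of the injection $z$ selected with $G'$. Then the two replies are equal.

**Proof.** Infeasibility with $G'$ implies infeasibility with $G$. In the other case, the attachment flow selected with $G'$ has the same total cost with $G$. The optimal values therefore agree, and every attachment flow optimal with $G$ is optimal with $G'$. Hence the same flow is selected.

Potentials on the attachment nodes extend to optimal potentials exactly when they are complementary to this flow and restrict on $T$ to a subgradient at $z$. Since $\partial F(z)=\partial F'(z)$, the sets of potentials agree as well. ∎

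A *convex arc* has a piecewise linear convex cost on a bounded interval, and cost $+\infty$ elsewhere. If its breakpoints and slopes are integers, it can be replaced by parallel arcs with integer data. The replacement translates the flow and drops a constant, namely the cost at the left endpoint.

All our hard cores are forests of convex arcs. In a forest the injection determines the flow, so each feasible solve selects a unique flow on the whole network. The next result is a form of the ripple theorem of Granot and Veinott [6].

**Proposition 2.** Let $G'$ and $G$ be forests of convex arcs that differ only in the costs $f'\le f$ of one arc $e$. Suppose that every interval contained in $\{f>f'\}$ has length at most $\Delta$. For any attachment feasible with $G$, the selected flows $x'$ and $x$ satisfy $\|x-x'\|_\infty\le\Delta$.

**Proof.** Let $\Phi$ map a flow to its total cost with $G$, followed by its attachment flows. Define $\Phi'$ likewise with $G'$, and order these vectors lexicographically. Then $x$ and $x'$ are the unique minimizers of $\Phi$ and $\Phi'$. Assume $x\ne x'$.

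For $0<\mu\le1$, let $x^\mu=(1-\mu)x+\mu x'$. If $f(x^\mu_e)=f'(x^\mu_e)$, then

$$\Phi(x^\mu)=\Phi'(x^\mu)\le(1-\mu)\Phi'(x)+\mu\Phi'(x')<\Phi'(x)\le\Phi(x),$$

which is impossible. Thus every $x^\mu_e$ lies in $\{f>f'\}$, and $|x_e-x'_e|\le\Delta$.

Decompose the circulation $x-x'$ into cycle flows that agree with it in sign. If one of them, $d$, avoids $e$, convexity on each arc gives

$$\Phi(x-d)+\Phi'(x'+d)\le\Phi(x)+\Phi'(x'),$$

contrary to uniqueness. So all the cycles use $e$, and their amounts sum to $|x_e-x'_e|$. ∎

The last tool is the standard round-by-round simulation.

**Proposition 3.** Let a core $G$ be determined by independent random variables $\xi_1,\dots,\xi_N$ with finite ranges, and let $0=m_0<m_1<\dots<m_R\le N$. For each $m\in\{m_1,\dots,m_R\}$, suppose there is a core $G_m$ such that:

- its replies depend only on $\xi_1,\dots,\xi_m$;
- for every fixed attachment and every value of $\xi_1,\dots,\xi_{m-1}$, the replies of $G$ and $G_m$ differ with conditional probability at most $\delta$.

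Then the output of any method with at most $R$ rounds agrees, with probability at least $1-RQ\delta$, with a function of its random choices and $\xi_1,\dots,\xi_{m_R}$.

**Proof.** Simulate the method, answering round $i$ with $G_{m_i}$. Stop with an arbitrary output if the method is undefined on the replies received. The attachments of round $i$ depend only on the random choices and on $\xi_1,\dots,\xi_{m_{i-1}}$. Each simulated reply therefore differs from that of $G$ with probability at most $\delta$. If none differs, the simulation is the true run. ∎

## III. THE LOWER BOUND FOR UNIT CAPACITIES

**Proposition 4.** Let $s=\lceil34\ln(20K^2Q)\rceil$, and suppose $r=\lfloor K/(6s)\rfloor\ge1$. There is a family of feasible instances with $K$ pairs of unit capacity arcs, $O(K)$ nodes and arcs, costs in $\{0,1\}$, and all other data at most $K$ in absolute value, with the following properties.

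(a) Every optimal value is 1 or 2. No method with at most $r$ rounds decides which with probability at least $2/3$ on every member.

(b) No method with fewer than $r$ rounds finds a feasible allocation with probability at least $2/3$ on every member.

**Proof.** Choose $\xi_1,\dots,\xi_r\in\{0,1\}^s$ and $\kappa\in\{0,1\}$ independently and uniformly.

*The paired arcs.* For $t=1,\dots,r$, layer $t$ has a node $\sigma_t$ with supply $3s$. It also has $2s$ *wires*, indexed by $(j,i)\in\{1,\dots,s\}\times\{0,1\}$. A wire is a path of three arcs from its *start* to its *end*. Each of these arcs is paired with a separate arc from $\sigma_t$ to the end of the wire. All these arcs have capacity 1 and cost 0.

When the equalities hold, a wire that takes $v$ units at its start delivers $4v$ units at its end. This uses $6sr$ pairs, and we add isolated arcs to make $K$ pairs. Call wire $(j,i)$ of layer $t$ *marked* if $i=\xi_{t,j}$.

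*The core.* For $t=0,\dots,r$, block $t$ has two nodes $h_t,h'_t$ and a *bridge* from $h_t$ to $h'_t$. Each wire of layer $t$ is joined to the blocks by two arcs of cost 0:

- an arc of capacity 1 into its start, from $h_{t-1}$ if the wire is marked and from $h'_{t-1}$ otherwise;
- an arc of capacity 4 out of its end, to $h_t$ if the wire is marked and to $h'_t$ otherwise.

Node $h_0$ has supply $4s$. Node $h'_t$ has demand $3s$ for $t<r$, and $h'_r$ has demand $4s$. Bridges $0,\dots,r-1$ have cost 0 on $[0,3s]$. Bridge $r$ has cost $\kappa\max(0,p-4s+1)$ for a flow $p\in[0,4s]$. A separate arc is forced to carry one unit at cost 1. The resulting core $G$ is a forest.

*The solution.* Suppose that $h_{t-1}$ receives $4s$ units and $h'_{t-1}$ receives nothing from wires. This holds for $t=1$. The arcs leaving $h_{t-1}$ have total capacity $4s$, so they are all saturated. The bridge then exactly meets the demand at $h'_{t-1}$. Thus the marked wires of layer $t$ carry 1 and the others carry 0. They deliver $4s$ units to $h_t$ and nothing to $h'_t$.

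By induction, there is exactly one feasible allocation, and it determines $\xi_r$. The optimal value is $1+\kappa$.

*The comparison cores.* For $0\le m\le r$, obtain $G_m$ by giving bridges $m,\dots,r$ cost 0 on $[-s,4s]$. The value functions satisfy $F_0\le\dots\le F_r\le F$.

A feasible injection $z$ lies in $[0,4]$ at wire ends and in $[-1,0]$ at wire starts. The flow $D_t(z)$ on bridge $t$ is the sum of $z$ over the terminals adjacent to $h_t$, plus $4s$ if $t=0$. It always lies in $[-s,4s]$.

A block with an altered bridge therefore imposes only these bounds and its total balance, neither of which depends on the marks. Hence $F_m$, and with it every reply of $G_m$, depends only on $\xi_1,\dots,\xi_m$.

*One solve.* Fix $1\le m\le r$, the values $\xi_1,\dots,\xi_{m-1}$, and an attachment. We may assume it is feasible with $G_{m-1}$. Its selected injection $z'$ is then a fixed vector.

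For $t\ge m$, the quantity $D_t(z')$ is a sum of independent terms. There are $s$ terms with range at most 4 and at most $s$ terms with range at most 1. Its mean is half the total injection into the block, which gives $3s/2$ for $t<r$ and $2s$ for $t=r$. Hoeffding's inequality [8] gives

$$\Pr\bigl[\,|D_t(z')-\mathbb E D_t(z')|\ge s/2\,\bigr]\le2\exp\!\left(-\frac{2(s/2)^2}{17s}\right)=2e^{-s/34}.$$

Except with probability $\delta=2re^{-s/34}$, none of these deviations occurs. Assume this, and assume that the attachment is feasible with $G_m$, since otherwise both replies are "infeasible."

Passing from $G_{m-1}$ to $G_m$ restricts one bridge from $[-s,4s]$ to $[0,3s]$. By Proposition 2, no flow changes by more than $s$. The injection $z$ selected with $G_m$ therefore satisfies

$$0<D_t(z)<3s\quad(m\le t<r),\qquad 0<D_r(z)<7s/2\le4s-1.$$

So $F=F_m$ near $z$, and the replies of $G$ and $G_m$ agree by Proposition 1.

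*Conclusion.* Apply Proposition 3 with $\xi_{r+1}=\kappa$ and $m_i=i$, noting that $rQ\delta\le1/10$. After $r$ rounds the simulated output is independent of $\kappa$, so the average success probability in (a) is at most $1/2+1/10$. After $r-1$ rounds it is independent of $\xi_r$, so the average success probability in (b) is at most $2^{-s}+1/10$. ∎

## IV. THE LOWER BOUND FOR LARGE CAPACITIES

To obtain a factor of $\log U$, we arrange the layers in a cycle. A method must go around the cycle many times, at finer and finer scales. For $U\ge2$, set

$$\nu=\lceil\log_2(1000K^2Q\log_2U)\rceil,\quad\lambda=2^\nu,\quad r=\left\lfloor\frac K{3\nu+8}\right\rfloor,\quad L=\left\lfloor\frac{\log_2U-3}{2\nu}\right\rfloor.$$

Throughout this section we assume $r\ge2$ and $L\ge1$. Put $J=rL$ and $V=4\lambda^{2L}$, so that $2V\le U$.

### 4.1 The Network

With subscripts $t\in\{0,\dots,r-1\}$ taken modulo $r$, we represent the problem

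$$\min\ \sum_t\bigl(f_t^+(p_t^+)+f_t^-(p_t^-)\bigr),\qquad p_t^\pm=\lambda v_t\pm v_{t+1}.\tag{3}$$

Use the variables $v_t,2v_t,4v_t,\dots,\lambda v_t,p_t^+,p_t^-$, all restricted to $[-V,V]$. For each $t$, they are related by $\nu+2$ equations, each stating that a sum of two terms equals a third.

Represent each equation by two new nodes joined by three paths, one for each term. The two summands run in one direction and the sum runs in the other. Represent each $f_t^\pm$ by a convex arc between two new nodes, with a return path for $p_t^\pm$.

Every path consists of two arcs with cost 0 and bounds $[-V,V]$, and all requirements are zero. Order the paths of each variable cyclically, and pair the second arc of each with the first arc of the next. Finally, add $V$ to all flows and adjust the requirements.

This represents (3) with $r(3\nu+8)$ pairs of capacity $2V$, and we pad to $K$ pairs with isolated arcs. The core consists of $2r$ disjoint convex arcs and isolated nodes.

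### 4.2 The Costs

Choose digits $a_1,\dots,a_{J-1}$ independently and uniformly from $\{1,\dots,\lambda\}$, and let $a_0=a_J=0$. For $j\ge0$, define the scales

$$X_j=\lambda^{2(L-1-\lfloor j/r\rfloor)},\qquad Y_j=\lambda X_j,\qquad W_j=\lambda^{-2j}.$$

The remaining definitions are made separately for each sign, which we omit from the notation. For $0\le j<J$, let

$$\alpha_j=a_j\pm a_{j+1}X_{j+1}/Y_j,\qquad\beta_j=a_j\mp a_{j+1}/\lambda.$$

Both numbers are within 1 of $a_j$. Start with $P_j=\Pi_j=C_j=0$ for $0\le j<r$, and put

$$P_{j+r}=P_j+Y_j\alpha_j,\qquad\Pi_{j+r}=\Pi_j+W_j\beta_j,$$

$$C_{j+r}=C_j+\Pi_jY_j\alpha_j+W_jY_j(1+\alpha_j^2/2).$$

These three numbers depend only on $a_1,\dots,a_{j+1}$, and every $P_j$ is an integer.

Let $\psi(w)=\max\{kw-k^2/2:\ k\in\mathbb Z,\ |k|\le2\lambda\}$. Then $0\le\psi(w)\le\min(w^2/2,\,2\lambda|w|)$. For $0\le j<J+r$, define

$$\phi_j(p)=C_j+\Pi_j(p-P_j)+\begin{cases}W_jY_j\,\psi\bigl((p-P_j)/Y_j\bigr),&j<J,\\ W_j|p-P_j|,&j\ge J.\end{cases}$$

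For $0\le m\le J$, let $G_m$ be the core in which the cost of arc $(t,\pm)$ linearly interpolates, at the integers of $[-V,V]$, the convex function

$$\max\{\phi_j:\ 0\le j<m+r,\ j\equiv t\pmod r\}.$$

Thus $G_m$ depends only on $a_1,\dots,a_m$. The true core is $G=G_J$.

For $0\le j<J$, define the *window* $I_j$ on arc $(j\bmod r,\pm)$ by

$$I_j=(\gamma_j-15Y_j,\ \gamma_j+15Y_j),\qquad\gamma_j=P_j+Y_ja_j.$$

The digit $a_j$ locates this window. The next result shows that the piece $\phi_{j+r}$, which carries the digit $a_{j+1}$, can be seen only inside it.

**Proposition 5.** Let $0\le j<J$ and $t=j\bmod r$.

(a) $\phi_{j+r}<\phi_j$ outside $I_j$.

(b) If $j+r<J$, then $I_{j+r}\subset I_j$.

(c) $\phi_{j+r}(P_{J+t})>\phi_j(P_{J+t})$.

**Proof.** Write $p=P_{j+r}+Y_j\theta$. The definitions give

$$\frac{\phi_{j+r}(p)-\phi_j(p)}{W_jY_j}=1+\frac{\alpha_j^2}2+\beta_j\theta+E-\psi(\alpha_j+\theta),\tag{4}$$

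where $0\le E\le2\lambda(W_{j+r}/W_j)|\theta|\le|\theta|$.

For (a), note that $p\notin I_j$ implies $|\theta|\ge14$. Choose $\mu$ with the sign of $\theta$ such that $4\le|\mu|\le5$ and $k=\alpha_j+\mu$ is an integer. Then $|k|\le\lambda+6\le2\lambda$, so

$$\psi(\alpha_j+\theta)\ge\alpha_j^2/2+\alpha_j\theta+\mu\theta-\mu^2/2.$$

Since $|\beta_j-\alpha_j|\le2$, expression (4) is at most $1+3|\theta|-4|\theta|+25/2$, which is negative.

For (b), every point of $I_{j+r}$ is within $(\lambda+15)Y_{j+r}\le Y_j$ of $P_{j+r}$, and $P_{j+r}$ is within $Y_j$ of $\gamma_j$.

For (c), at $p=P_{J+t}$ we have $|\theta|\le(\lambda+1)\sum_{i\ge1}\lambda^{-2i}=1/(\lambda-1)$. Since $\psi(w)\le w^2/2$, expression (4) is at least $1-2|\theta|-\theta^2/2$, which is positive. ∎

The windows have integer endpoints. Hence, even after interpolation, passing from $G_j$ to $G_{j+1}$ raises the costs of two arcs, and only inside their windows $I_j$. No window contains $-V$, so the constants dropped in forming parallel arcs are the same for all these cores.

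Multiplying all costs by a fixed power $\lambda^{O(J)}$ makes the slopes integers. Each cost has $O(L\lambda)$ pieces. The encoding length is therefore polynomial in $K$, $Q$, and $\log U$.

**Proposition 6.** With core $G$, problem (3) has the unique solution $v_t^*=\sum_{j<J,\ j\equiv t}X_ja_j$.

**Proof.** Since $0\le v_t^*\le2\lambda^{2L-1}$, all the variables of Section 4.1 lie in $[-V,V]$ at $v^*$. Let $\omega_t=\sum_{j<J,\ j\equiv t}W_ja_j$. Summing the recurrences and using $a_0=a_J=0$ gives

$$P_{J+t}=\lambda v_t^*\pm v_{t+1}^*,\qquad\Pi_{J+t}=\omega_t\mp\lambda\omega_{t+1}.$$

By Proposition 5(c), $f_t^\pm$ equals $\phi_{J+t}$ at the integer $P_{J+t}$. Also $f_t^\pm\ge\phi_{J+t}$ everywhere, so

$$f_t^\pm(p)\ge f_t^\pm(P_{J+t})+\Pi_{J+t}(p-P_{J+t})+W_{J+t}|p-P_{J+t}|.$$

Sum these inequalities over all $2r$ arcs. The linear terms cancel, because for every $v$,

$$\sum_{t,\pm}(\omega_t\mp\lambda\omega_{t+1})(\lambda v_t\pm v_{t+1})=2\lambda\sum_t(\omega_tv_t-\omega_{t+1}v_{t+1})=0.$$

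Thus $v^*$ is optimal and the optimal values of $p_t^\pm$ are unique. They determine $v_t=(p_t^++p_t^-)/(2\lambda)$. ∎

### 4.3 The Number of Rounds

**Proposition 7.** Suppose $r\ge2$ and $L\ge1$. Consider a method that, on every instance above, returns with probability at least $2/3$ a vector at $\ell_\infty$ distance less than $1/2$ from the optimal allocation. It needs at least $L(r-1)$ rounds.

**Proof.** Call $m\in\{1,\dots,J-1\}$ *regular* if $r$ does not divide it. In that case $Y_{m-1}=Y_m$. Fix a regular $m$, the digits $a_1,\dots,a_{m-1}$, and an attachment. All our cores have the same feasible injections, so we may assume the attachment is feasible.

By Proposition 5, the costs of $G$ and $G_m$ agree outside the windows $I_j$ with $m\le j<\min(m+r,J)$. If the flow selected with $G_m$ avoids the closures of these windows, the two replies agree by Proposition 1. In bounding the probability that it does not, we use that $P_j$ is independent of $a_j$, since $r\ge2$.

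First let $j>m$. The flow selected with $G_m$ does not depend on $a_j$. For each sign, it lies in the closure of $I_j$ for at most 31 values of $a_j$.

Now let $j=m$. The flow selected with $G_{m-1}$ does not depend on $a_m$. For each sign, it is within $75Y_m$ of $\gamma_m$ for at most 151 values of $a_m$. Passing to $G_m$ changes two arc costs, each on an interval of length $30Y_m$. By two applications of Proposition 2, every flow moves by at most $60Y_m$. For all other values of $a_m$, the flow therefore avoids the closure of $I_m$.

The hypothesis of Proposition 3 thus holds at every regular index with $\delta=302r/\lambda$. There are $L(r-1)$ regular indices, and the last is $J-1$. Apply Proposition 3 to all but the last. For a method with fewer than $L(r-1)$ rounds, the simulated output is independent of $a_{J-1}$.

By Proposition 6, one coordinate of the optimal allocation is $V+v^*_{r-1}$. This equals $a_{J-1}$ plus a function of the other digits. The average success probability is consequently at most

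$$\frac{1+302r^2LQ}{\lambda}\le\frac{303K^2Q\log_2U}{\lambda}<\frac13.\qquad∎$$

## V. THE UPPER BOUND

Add an uncapacitated artificial arc of integer cost $M>0$ for every ordered pair of distinct terminals. From the bound on the encoding length, the method can choose $M$ larger than all potential differences in some optimal dual solution of P1. No optimal solution then uses an artificial arc.

The method includes these arcs in every attachment, and in this section we count them as part of the core. Then $F$ is finite on $H=\{z:\sum_iz_i=0\}$, and the minimizers and minimum of $g$ are unchanged.

### 5.1 An Exact Local Model

We use three standard facts about optimal flows. Let $x,\pi$ and $x',\pi'$ be optimal flows and potentials at $z$ and $z'$. Decompose $x'-x$ into paths and cycles that agree with it in sign. The paths lead from terminals where $z'>z$ to terminals where $z'<z$.

(N1) The cycles have cost zero and can be removed from $x'$. So, given $x$, we may choose $x'$ with $\|x'-x\|_\infty\le\|z'-z\|_1/2$.

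(N2) The difference $\pi'-\pi$ is nonincreasing along each path. Indeed, $x'_{ij}>x_{ij}$ implies $\pi'_i-\pi'_j\ge c_{ij}\ge\pi_i-\pi_j$, and the case $x'_{ij}<x_{ij}$ is symmetric.

(N3) $\partial F(z)=\{\pi\in\mathbb R^T:\pi_i-\pi_j\le\operatorname{dist}(i,j)\text{ for all }i,j\}$, where distances are taken in the residual network of $x$.

**Proposition 8.** Let $z\in H$, $\tau=|T|$, and $\eta=\tau^{-2}$. For each $i\in T$, let

$$z^i=z+\eta(\tau e_i-\mathbf 1),\qquad\pi^i\in\partial F(z^i).$$

Let $\bar\pi$ be the average of the $\pi^i$, and let $z^0$ minimize $F(\zeta)-\bar\pi\zeta$ over $\zeta\in H$. Define

$$\Gamma=\{\pi:\ \pi_i-\pi_j\le\pi^i_i-\pi^i_j\text{ for all }i,j\in T\},\qquad\hat F(\zeta)=F(z^0)+\max_{\pi\in\Gamma}\pi(\zeta-z^0).$$

Then $\hat F\le F$ on $H$, with equality whenever $\|\zeta-z\|_\infty<\eta$.

**Proof.** We first show that $\pi^i\in\partial F(z^0)$ for every $i$.

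Fix optimal potentials at $z$. Consider the flows that obey the bounds, are complementary to these potentials, and satisfy conservation outside $T$. Each is optimal for its own injection. By total unimodularity, each is a convex combination of integer flows of the same kind.

Apply Carathéodory's theorem to the injections, which lie in the $(\tau-1)$-dimensional space $H$. It gives an optimal flow $x$ at $z$ that is a convex combination of at most $\tau$ of these integer flows. One of them, $\tilde x$, has weight at least $1/\tau$.

By (N1), there is an optimal flow $x^i$ at $z^i$ with $\|x^i-x\|_\infty\le\eta(\tau-1)<1/\tau$. Extend $\pi^i$ to optimal potentials on all nodes. On an arc of nonzero reduced cost, $x^i$ is at the corresponding bound, so $x$ is less than $1/\tau$ from that bound. The integer flow $\tilde x$ must then be at the bound.

Hence $\tilde x$ is complementary to every $\pi^i$, and its injection minimizes all the functions $F(\zeta)-\pi^i\zeta$. It follows that $z^0$ exists and, since it minimizes their average, minimizes each of them. This proves $\pi^i\in\partial F(z^0)$.

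By (N3) at $z^0$, we now have $\pi^i_i-\pi^i_j\le\operatorname{dist}(i,j)$. Therefore $\Gamma\subseteq\partial F(z^0)$, which gives $\hat F\le F$.

Finally, let $\zeta\in H$ satisfy $\|\zeta-z\|_\infty<\eta$, and take $\pi\in\partial F(\zeta)$. The vector $z^i-\zeta$ is negative at every $j\ne i$. So in passing from an optimal flow at $\zeta$ to one at $z^i$, all paths start at $i$, and some path ends at each other terminal. By (N2), $\pi^i_i-\pi_i\ge\pi^i_j-\pi_j$ for all $j$. Thus $\pi\in\Gamma$, and

$$F(\zeta)\le F(z^0)+\pi(\zeta-z^0)\le\hat F(\zeta).\qquad∎$$

The $\pi^i$ are obtained in one round of $\tau$ restrictions. One relaxation then gives $z^0$ and $F(z^0)$. Its attachment has a new node $o$ and uncapacitated arcs $(o,i)$ and $(i,o)$ of costs $-\bar\pi_i$ and $\bar\pi_i$. This attachment is allowed, because $\bar\pi_i-\bar\pi_j\le M$ rules out negative uncapacitated cycles.

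Put $\rho=1/(64K^3)$ and $\Box(y)=y+[-\rho,\rho]^K$. For $y'\in\Box(y)$ we have $\|By'-By\|_\infty\le2K\rho<\eta$. Take $z=By$ and substitute $\hat F$ for $F$ in (1). Two rounds thus give a convex function $\hat g\le g$ that equals $g$ on $\Box(y)$.

### 5.2 The Algorithm

We combine the Boxstep idea of Marsten, Hogan, and Blankenship [13] with the classical center of gravity method. Pairs of capacity zero are fixed at zero and ignored, so we may assume that every side of $S$ has length at least 1.

**ALG 1: EXACT ALGORITHM FOR THE EQUAL FLOW PROBLEM**

**Step 0 (Initialization).** Set $\mathcal P\leftarrow S$ and $N\leftarrow\lceil3K\ln(U/\rho)\rceil$.

**Step 1 (Build the Model).** Let $y$ be the centroid of $\mathcal P$. Use two rounds to obtain $\hat g$ at $y$.

**Step 2 (Solve Locally).** Let $\hat y$ minimize $\hat g$ over $S\cap\Box(y)$. Record $\hat y$ and $g(\hat y)=\hat g(\hat y)$.

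**Step 3 (Cut).** Let $Z=\{y'\in S:\hat g(y')<\hat g(\hat y)\}$. If $Z$ is empty, return $\hat y$. Otherwise choose $a\ne0$ with $ay'\le ay''$ for all $y'\in Z$ and $y''\in\Box(y)$, and set $\mathcal P\leftarrow\mathcal P\cap\{y':ay'\le ay\}$.

**Step 4 (Repeat).** If $N$ cuts have been made, return the best recorded point. Otherwise go to Step 1.

**Proposition 9.** ALG 1 returns an optimal allocation after at most $2\lceil3K\ln(64K^3U)\rceil$ rounds of at most $4K$ solves.

**Proof.** If $Z$ is empty, then $g\ge\hat g\ge g(\hat y)$ on $S$, so $\hat y$ is optimal. Otherwise $Z$ and $\Box(y)$ are disjoint convex sets, so the vector $a$ exists.

Let $y^*$ be optimal, and suppose that no recorded point is optimal. In every iteration $\hat g(y^*)\le g(y^*)<\hat g(\hat y)$, so $y^*\in Z$. This gives $ay^*\le ay-\rho\|a\|_1$. Every cut therefore preserves $S\cap\Box(y^*)$, which has volume at least $\rho^K$.

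By Grünbaum's theorem [7], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final volume is thus at most

$$U^K(1-1/e)^N<U^Ke^{-N/3}\le\rho^K,$$

a contradiction. ∎

**Proposition 10.** Let $U\ge2$, and let $K$ be at least a sufficiently large absolute constant times $\ell=\log_2(KQ\log_2U)$, with $K\ge2$. Then the lower bound in (2) holds for every $Q\ge1$, and the upper bound holds for $Q\ge4K$.

**Proof.** The upper bound is Proposition 9. Proposition 4(b) gives a lower bound of $\Omega(K/\ell)$. Since $\log_2K\le\ell$ and $\nu=O(\ell)$, this suffices when $\log_2U<2\nu+3$. Otherwise $L=\Omega(\log(KU)/\ell)$ and $r-1=\Omega(K/\ell)$, and Proposition 7 applies. ∎

## VI. SUMMARY AND CONCLUSIONS

When $Q\ge4K$ and both $Q$ and $\log U$ are polynomial in $K$, the equal flow problem takes $K\log(KU)$ rounds of black-box network solves, up to a factor $O(\log^2K)$. In this model, no choice of step sizes or of pure network subproblems avoids a nearly linear dependence on the number of pairs. That remains true for small data and the 10% tolerance used in [2].

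For sequential methods and $K\le\log_2U\le K^{O(1)}$, Proposition 7 also shows that the bound obtained from [10] for a unique optimal allocation is best possible up to $O(\log^2K)$.

The analysis in [2] takes $g$ to be finite throughout $S$. The artificial arcs of Section V give our instances this property, at the price of large costs. The lower bounds for the optimal value and the optimal allocation survive, since a method could have attached those arcs itself.

The results have several limits. They do not apply to algorithms that read the core directly. The lower bounds require the equalities to hold exactly, and Proposition 7 uses exponentially large costs. The constants are too large to say anything about the 75-pair experiments of [2]. ALG 1 economizes on rounds rather than arithmetic.

For small data, the total number of solves remains open. Our results place it between $\Omega(K/\log K)$ and roughly $K^2$.
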